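# Minimax Goodness-of-fit Testing for Single- and Multi-index Models in All Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We test whether a regression function on $[0,1]^d$ depends only on $k<d$ unknown linear combinations of the covariates, against $\beta$-Hölder alternatives separated in $L^2$. Tchiekre, Pouet and Yodé treated $k=1$, $d=3$, $3/4\le\beta<1$ and left larger $d$ and $\beta$ open. Consider Gaussian errors on a regular grid of $n$ points, $s$-Hölder null functions, and error probabilities $e^{-\ell}$ with $\log4\le\ell\le n$. We prove that, for all $d>k\ge1$ and all $s,\beta>0$, the minimax separation radius has order
$$(\sqrt\ell/n)^{2\beta/(4\beta+d)}+\sqrt{\ell/n}+n^{-\min(s,\beta)/d}.$$
When $s<\beta$, the last term comes from aliasing of the index on the grid. Adaptation to $\beta$ in a compact interval replaces $\ell$ by $\ell+\log\log n$. For a random design with a known density bounded above and below, and responses with a bounded conditional moment of order greater than two, the first term alone is the minimax rate, provided $\ell$ is at most a small power of $n$. In that case the link function needs no smoothness.

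**Keywords** Single-index Model, Multi-index Model, Minimax Hypothesis Testing, Aliasing, Adaptation, Large Deviation

## 1 Introduction

A $\beta$-smooth regression function of $d$ variables can be estimated only at the rate $n^{-\beta/(2\beta+d)}$. If it depends on one linear combination of the variables, the rate improves to $n^{-\beta/(2\beta+1)}$, even when that combination is unknown (Gaïffas and Lecué [9]). This gain is real only if the structure is present, so the structure should be tested. Tests were given by Fan and Li [8], Xia, Li, Tong and Zhang [18], Stute and Zhu [16], and Maistre and Patilea [13].

Tchiekre, Pouet and Yodé [17] studied the minimax version of the problem, with a level $\alpha_n$ that may tend to zero. They state that $(n^{-1}\sqrt{\log(e^4/\alpha_n)})^{2\beta/(4\beta+d)}$ is a lower bound for the rate when $\beta>d/4$, and that it is attained when $d=3$ and $3/4\le\beta<1$. Their power analysis relies on their Proposition 5.3, which restricts the index to the $d$ coordinate vectors and is proved on a regular grid. They leave the upper bound open for $d\ge4$ and $\beta\ge1$.

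Two other lines of work are close. Comminges and Dalalyan [4] found the rate and the sharp constant for a single-index hypothesis with a *given* direction, for ellipsoids, a uniform random design and a fixed error probability. Gayraud and Pouet [10] and Bull and Nickl [3] treated, in one dimension, composite null hypotheses of small entropy. Roughly, an entropy approach needs the null to be estimable at the rate of testing. For $k$ indices and an $s$-smooth link this means $s\ge2k\beta/d$.

This paper solves the open problem of [17], with the index ranging over the whole sphere. It also covers any number of indices, links rougher than the alternative, smoothness below $d/4$, and exponentially small errors. No relation between $s$ and $2k\beta/d$ is needed. The main tool is a smoothing operator that preserves every index structure exactly, up to the boundary of the cube. Smoothing then causes no bias under the null hypothesis, however rough the link is.

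We observe
$$Y_j=g(X_j)+\varepsilon_j,\qquad X_j\in I=[0,1]^d,\quad j=1,\dots,n. \tag{1.1}$$
The design is fixed, except in Theorem 4.6. Write $\beta=l+\tau$ with $l\ge0$ an integer and $0<\tau\le1$. As in [17], $\Sigma(\beta,L)$ is the set of continuous functions on $I$ whose restriction to each line parallel to an axis has an $l$-th derivative that is $\tau$-Hölder with constant $L$. No bound on $\|g\|_\infty$ is imposed.

Section 2 states the problem, Section 3 defines the test, and Section 4 gives the results. Section 5 collects the preliminary results. The proofs are in Sections 6 and 7.

## 2 Hypothesis testing problem

### 2.1 Formulation of the problem

Fix $1\le k<d$. Let $\Theta$ be the set of $d\times k$ matrices with orthonormal columns, with the distance $|\theta-\vartheta|$ given by the operator norm. A prime denotes transposition. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(I)$.

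Let $\mathcal R_\theta$ be the closed subspace of $L^2(I)$ formed by the functions $f(\theta'x)$ with $f$ measurable. Let $\Pi_\theta$ be the orthogonal projection on it; this projection averages over the fibres $\{x\in I:\theta'x=v\}$. Put
$$\Pi_\theta^\perp=\mathrm{Id}-\Pi_\theta,\qquad D_\theta(g)=\|\Pi_\theta^\perp g\|,\qquad D(g)=\inf_{\theta\in\Theta}D_\theta(g),\qquad \mathcal R=\bigcup_{\theta\in\Theta}\mathcal R_\theta .$$
For $s,\beta>0$ we test
$$(H_0):\ g\in\Delta_0(s)=\Sigma(s,L)\cap\mathcal R$$
against
$$(H_1):\ g\in\Delta(\beta,\rho)=\{g\in\Sigma(\beta,L):D(g)\ge\rho\}.$$

For $k=1$ and $s=\beta$, our null contains that of [17], and our alternative is their (2.2), with $f_\theta$ the fibre average. Their (2.1) measures the distance to single-index functions with a Hölder link, which gives a larger alternative. Theorem 4.4 covers that version too.

### 2.2 Minimax framework

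A test is a measurable function $\phi$ of the data with values in $\{0,1\}$. Its first-type error is the supremum of $\mathbb P_g(\phi=1)$ over the null. Its second-type error is the supremum of $\mathbb P_g(\phi=0)$ over the alternative.

**Definition 2.1.** For $\alpha,\gamma\in(0,1/4]$, the *minimax separation radius* $\rho_n^*(\alpha,\gamma)$ is the infimum of the $\rho$ for which some test has first-type error at most $\alpha$ and second-type error at most $\gamma$.

Both $\alpha$ and $\gamma$ may depend on $n$. Throughout,
$$\ell=\log\frac1{\min(\alpha,\gamma)}\le n .$$
We fix an integer $m\ge0$ with $s,\beta\le m+1$. Positive constants $C,c,\lambda,\dots$ depend only on $d,m,L$ and the constants in the assumptions. In Theorem 4.5 they may also depend on $\beta_0,\beta_1$, and in the random design case on $\beta$. They never depend on $n,N,\alpha,\gamma,g$ or $\theta$. "Large" means larger than such a constant, and $\asymp$ means equality up to such constants.

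## 3 Test procedure

We use two assumptions.

$(\mathcal H_1)$ *The errors are independent and centred. For some $a>0$ and $\nu\ge1/2$, $\mathbb E|\varepsilon_j|^l\le a^ll^{\nu l}$ for all $j$ and all integers $l\ge1$.*

This is the moment condition $(\mathcal H_5)(a)$ of [17]. Gaussian errors satisfy it with $\nu=1/2$. The variances may be unequal and unknown.

$(\mathcal H_2)$ *For an integer $N$ and $\delta=1/N$, each cube of the regular partition of $I$ into $N^d$ cubes contains between $n\delta^d/\Lambda$ and $\Lambda n\delta^d$ design points.*

A point on a common face is assigned to one of the adjacent cubes. The *regular grid* $\{1/N,\dots,1\}^d$, with $n=N^d$, satisfies $(\mathcal H_2)$ with $\Lambda=1$. In all cases $n\ge N^d$.

**Two independent fits.** Let $\mathcal Q$ be the space of polynomials of degree at most $m$ in each variable. Let $\mathcal P\supset\mathcal Q$ be the space of polynomials of total degree at most $dm$.

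Put $R=8dm^2+2$ and cut $\{1,\dots,N\}$ into runs of consecutive integers, of lengths between $R$ and $2R$. Products of runs group the $\delta$-cubes into boxes. Let $J_1$ and $J_2$ index the design points whose $\delta$-cube has odd and even position, respectively, along the first axis.

For $v\in\mathbb R^n$, define $\mathcal I_iv$ on each box as the least squares fit from $\mathcal Q$ to the pairs $(X_j,v_j)$ with $j\in J_i$ and $X_j$ in that box. For a function $g$, $\mathcal I_ig$ is the fit to the values $g(X_j)$.

**Smoothing.** Let $K$ be a smooth probability density with compact support in $(0,1)^d$. Set
$$U_tu(x)=\int K(z)\,u\big((1-t)x+tz\big)\,dz,\qquad S_h=\sum_{l=1}^{dm+1}(-1)^{l-1}\binom{dm+1}{l}U_{lh},$$
where $0<t\le1/2$ and $0<(dm+1)h\le1/2$. Mollification after shrinking the domain is used in numerical analysis (see Ern and Guermond [7]), and the binomial combination is a classical device of approximation theory. What matters here is that a homothety maps the fibres of $\theta'x$ into fibres of $\theta'x$.

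Below, $\|u\|_{\rm Lip}$ is $\|u\|_\infty$ plus the Lipschitz constant of $u$, and HS denotes the Hilbert–Schmidt norm.

**Proposition 3.1.** *Let $g\in\Sigma(\beta,L)$ and $\theta\in\Theta$.*

1. *On every box $W\subset I$ with sides at most $t\le 1$, some $p\in\mathcal Q$ satisfies*
$$\sup_W|g-p|\le Ct^\beta. \tag{3.1}$$
2. *Under $(\mathcal H_2)$ with $N\ge R$, the map $\mathcal I_i$ is well defined and reproduces $\mathcal Q$. Moreover,*
$$\|\mathcal I_iv\|\le C|v|/\sqrt n,\qquad\|\mathcal I_iv\|_\infty\le C\max_j|v_j|,\qquad\|\mathcal I_ig-g\|_\infty\le C\delta^\beta .$$
3. *The operator $S_h$ reproduces $\mathcal P$ and maps $\mathcal R_\theta$ into itself. Its kernel satisfies*
$$|S_h(x,z)|+h|\nabla_xS_h(x,z)|\le Ch^{-d}1_{\{|x-z|\le Ch\}}. \tag{3.2}$$
*Its norms on $L^2$ and on $L^\infty$ are at most $C$. Also $\|S_hu\|_{\rm Lip}\le C\|u\|_\infty/h$ and $\|S_hg-g\|_\infty\le Ch^\beta$.*
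4. *$\|S_h\|_{\rm HS}^2\le Ch^{-d}$ and $\|\Pi_\theta S_h\|_{\rm HS}^2\le Ch^{-k}$.*

**The test.** Define
$$h=h(\beta,\ell)=\Big(\frac{\sqrt\ell}n\Big)^{\frac2{4\beta+d}},\qquad \varphi=\varphi(\beta,\ell)=h^\beta,\qquad r=r(\beta,\ell)=\varphi+\frac{\ell^\nu}{\sqrt n}+\delta^{\min(s,\beta)}.$$
With $\hat g_i=S_h\mathcal I_iY$, put
$$T(\theta)=\langle\Pi_\theta^\perp\hat g_1,\hat g_2\rangle,\qquad \phi_{\beta,\ell}=1\Big\{\inf_{\theta\in\Theta}T(\theta)>\lambda r^2\Big\}. \tag{3.3}$$
The two estimators are independent, so no variance correction is needed. Sample splitting for quadratic functionals goes back at least to Bickel and Ritov [2].

## 4 Main results

**Theorem 4.1.** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$. There is a constant $\lambda$ such that, for large $N$,*
$$\sup_{g\in\Delta_0(s)}\mathbb P_g(\phi_{\beta,\ell}=1)\le e^{-\ell}.$$

**Theorem 4.2.** *Under the same assumptions and with the same $\lambda$, there is a constant $C^*$ such that, for large $N$,*
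$$\sup_{g\in\Delta(\beta,C^*r)}\mathbb P_g(\phi_{\beta,\ell}=0)\le e^{-\ell}.$$

For the lower bounds we assume:

$(\mathcal H_3)$ *The errors are i.i.d. centred Gaussian with known variance $\sigma^2>0$.*

**Theorem 4.3.** *Assume $(\mathcal H_3)$. There is $C_*>0$ with the following properties.*

1. *Take any fixed design and $\rho=C_*(\varphi+\sqrt{\ell/n}+n^{-\beta/d})$. Every test with $\mathbb P_0(\phi=1)\le\alpha$ has second-type error greater than $\gamma$ on $\Delta(\beta,\rho)$. If $\alpha\le\gamma$, this error is at least $1-\alpha^{1/4}$.*
2. *On the regular grid with $N$ large, some $g_0\in\Delta_0(s)$ and some $g_1\in\Delta(\beta,C_*n^{-s/d})$ agree at every design point.*

These three theorems give the main result.

**Corollary 4.1.** *Assume $(\mathcal H_3)$ and take the regular grid with $N$ large. For all $d>k\ge1$, all $s,\beta>0$, and uniformly in $\alpha,\gamma\in[e^{-n},1/4]$,*
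$$\boxed{\ \rho_n^*(\alpha,\gamma)\asymp\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{2\beta}{4\beta+d}}+\sqrt{\frac\ell n}+n^{-\min(s,\beta)/d}.\ }$$
*If $s\ge\beta$, the same holds for every design satisfying $(\mathcal H_2)$ with $\delta\asymp n^{-1/d}$.*

**Remark 4.1.**

- Take $s=\beta\ge d/4$ and $\gamma=\alpha=\alpha_n$. The rate of [17] is then minimax in every dimension $d\ge2$, as long as $\ell=O(n^{d/(2\beta+d)})$. If also $\alpha_n\to0$, the optimal second-type error tends to $0$ above a large multiple of this rate and to $1$ below a small multiple.
- If $\ell/n^{d/(2\beta+d)}\to\infty$, the term $\sqrt{\ell/n}$ dominates $\varphi$. The upper bound stated in [17] therefore needs a restriction on $\alpha_n$.
- For fixed $\alpha$ and $\gamma$, the grid permits the rate $n^{-2\beta/(4\beta+d)}$ exactly when $\min(s,\beta)\ge2\beta d/(4\beta+d)$. The order of the radius never depends on $k$.
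- For simple null hypotheses, the dependence on the error probabilities is studied in [1, 6]. A similar pair of terms in $\sqrt\ell$ and $\ell$ appears in identity testing for discrete distributions [5].

The next theorem measures separation from the null class itself. That class may carry further constraints on the link or on the index. The theorem covers formulation (2.1) of [17] for every $d\ge2$.

**Theorem 4.4.** *Assume $(\mathcal H_1)$, $(\mathcal H_2)$, $s=\beta$ and $2k\le d$. Let $\mathcal N\subset\Delta_0(\beta)$ be nonempty. For large $N$, there is a test of $g\in\mathcal N$ against*
$$\{g\in\Sigma(\beta,L):\operatorname{dist}_{L^2}(g,\mathcal N)\ge Cr\}$$
*with both errors at most $e^{-\ell}$.*

If $0\in\mathcal N$, the errors are Gaussian and $\delta\asymp n^{-1/d}$, this rate is optimal by Theorem 4.3.

We now let $\beta$ be unknown, while the null hypothesis $\Delta_0(s)$ stays fixed.

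**Theorem 4.5.** *Let $0<\beta_0<\beta_1\le m+1$, $\ell\le n/2$ and $\ell^+=\ell+\log\log n$.*

1. *Under $(\mathcal H_1)$ and $(\mathcal H_2)$ with $N$ large, one test has first-type error at most $e^{-\ell}$ on $\Delta_0(s)$ and second-type error at most $e^{-\ell}$ on $\bigcup_{\beta\in[\beta_0,\beta_1]}\Delta(\beta,Cr(\beta,\ell^+))$.*
2. *Under $(\mathcal H_3)$, for any fixed design and large $n$, every test with $\mathbb P_0(\phi=1)\le\alpha$ has second-type error greater than $\gamma$ on $\bigcup_{\beta\in[\beta_0,\beta_1]}\Delta(\beta,c\varphi(\beta,\ell^+))$.*

With a fixed design, some regularity under the null is indispensable. Indeed, $x\mapsto\theta'x$ is injective on the design for some $\theta$, and then every function agrees on the design with a member of $\mathcal R_\theta$. A random design with known density removes this obstacle.

$(\mathcal H_4)$ *The pairs $(X_j,Y_j)$ are i.i.d. and $g(x)=\mathbb E(Y_1\mid X_1=x)$. The density $f_X$ of $X_1$ on $I$ is known and lies in $[1/\Lambda,\Lambda]$. For some $q>2$ and $M\ge1$, $\mathbb E(|Y_1|^q\mid X_1)\le M^q$.*

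In this setting the errors of a test are suprema over all laws that satisfy $(\mathcal H_4)$ and the relevant hypothesis. Split the sample into halves $J_1,J_2$. Use (3.3) with $r=\varphi$ and
$$\hat g_i=\frac1{|J_i|}\sum_{j\in J_i}\frac{Y_j1_{\{|Y_j|\le b\}}}{f_X(X_j)}\,S_h(\cdot,X_j),\qquad b=\varphi^{-1/(q-1)}. \tag{4.1}$$

**Theorem 4.6.** *Assume $(\mathcal H_4)$ and take the null hypothesis $g\in\mathcal R$, with no smoothness condition. Let $\beta>0$ and*
$$\kappa=\frac1{4\beta+d}\min\Big\{\frac d2,\ \frac{\beta(q-2)}{q-1}\Big\}.$$
*For large $n$ and $\exp(-n^\kappa)\le\alpha\le\gamma\le1/4$,*
$$\rho_n^*(\alpha,\gamma)\asymp(\sqrt\ell/n)^{2\beta/(4\beta+d)},$$
*and the test defined by (3.3) and (4.1), with a suitable constant $\lambda$, attains this order.*

## 5 Preliminary results

Propositions 5.1 to 5.3 hold in two cases:

- the *fixed case*, under the assumptions of Theorem 4.1 with $N$ large;
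- the *random case*, under those of Theorem 4.6 with $n$ large. Here we set $\nu=1/2$ for notational purposes.

Write $\mu_i=\mathbb E\hat g_i$ and $\xi_i=\hat g_i-\mu_i$. Since $1\le\ell\le n$,
$$n^{-2/d}\le h\le n^{-1/(4\beta+d)},\qquad\varphi^2=h^{-d/2}\sqrt\ell/n,\qquad r\ge\varphi\ge n^{-1/2}. \tag{5.1}$$
In particular, every fixed power of $\log n$ is $O(1/h)$.

### 5.1 Behavior of the test statistic under the null hypothesis

**Proposition 5.1.** *Let $g$ satisfy the null hypothesis, with $g\in\mathcal R_\theta$. With probability at least $1-e^{-\ell}$, $T(\theta)\le Cr^2$. In the fixed case with $2k\le d$, the event can be chosen so that also $\|\Pi_\theta\xi_1\|\le Cr$.*

### 5.2 Behavior of the test statistic under the alternative hypothesis

**Proposition 5.2.** *Let $g\in\Sigma(\beta,L)$. Then $\|\mu_i-g\|_\infty\le Cr$, and with probability at least $1-e^{-\ell}$,*
$$T(\theta)\ge\tfrac12D_\theta(g)^2-Cr^2\qquad\text{for all }\theta\in\Theta .$$
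*In the fixed case with $2k\le d$, the event can be chosen so that also $\sup_\theta\|\Pi_\theta\xi_1\|\le Cr$.*

Uniformity in $\theta$ rests on the following lemma. Its second part is needed because $\Sigma(\beta,L)$ contains arbitrarily large polynomials.

**Lemma 5.1.** *Let $\theta,\vartheta\in\Theta$.*

1. *For Lipschitz $u$ and $v$,*
$$|\langle(\Pi_\theta-\Pi_\vartheta)u,v\rangle|\le C|\theta-\vartheta|^{1/2}\|u\|_{\rm Lip}\|v\|_{\rm Lip}.$$
2. *For $p\in\mathcal P$ there is $p_\theta\in\mathcal P\cap\mathcal R_\theta$ with $\|p-p_\theta\|_{\rm Lip}\le CD_\theta(p)$.*

By part 1 and density, $\theta\mapsto\Pi_\theta$ is weakly continuous. For orthogonal projections this implies strong continuity, so our tests are measurable.

### 5.3 Large deviations

**Proposition 5.3.** *Fix a constant $c_1\ge1$. Put $\bar\ell=\ell+c_1\log n$ and $B=n^{\nu+4}$. For given $w\in L^2(I)$, $\theta\in\Theta$ and $i\in\{1,2\}$, each of the following fails with probability at most $e^{-\bar\ell}$:*

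(a) $|\langle w,\xi_i\rangle|\le Cr\|w\|$;

(b) $|\langle\Pi_\theta\xi_1,\xi_2\rangle|\le Cr^2$;

(c) $\|\xi_i\|_{\rm Lip}\le B$;

(d) $\|\Pi_\theta\xi_1\|\le Cr$, *in the fixed case with $2k\le d$.*

*The following fails with probability at most $e^{-\ell}/2$:*

(e) $|\langle\xi_1,\xi_2\rangle|\le Cr^2$.

The term in (e) carries the full $d$-dimensional fluctuation, but it does not involve $\theta$. This is why the search over $\Theta$ costs no logarithmic factor.

We deduce Proposition 5.3 from two known inequalities.

**Inequality A** (Sambale [14]). *Assume $(\mathcal H_1)$. For any $n\times n$ matrix $G$ and $y\ge1$, with probability at least $1-e^{-y}$,*
$$|\varepsilon'G\varepsilon-\mathbb E\varepsilon'G\varepsilon|\le C\big(\|G\|_{\rm HS}\sqrt y+\|G\|_{\rm op}\,y^{2\nu}\big).$$

This is the Hanson–Wright inequality for variables with bounded $\Psi_{1/\nu}$ norm, applied to $(G+G')/2$.

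**Inequality B** (Giné, Latała and Zinn [11, Theorem 3.3]). *Let $V_j$, $j\in J_1\cup J_2$, be independent, with $J_1$ and $J_2$ disjoint. For $(i,j)\in J_1\times J_2$, let $H_{ij}=H_{ij}(V_i,V_j)$ be bounded and centred in each argument. For $y\ge1$, with probability at least $1-e^{-y}$,*
$$\Big|\sum H_{ij}\Big|\le C\big(a_1y^{1/2}+a_2y+a_3y^{3/2}+a_4y^2\big),$$
*where $C$ is universal and*

- $a_1^2=\sum\mathbb EH_{ij}^2$;
- $a_2=\sup\{\sum\mathbb E[H_{ij}f_i(V_i)f_j(V_j)]:\sum_{J_1}\mathbb Ef_i^2\le1,\ \sum_{J_2}\mathbb Ef_j^2\le1\}$;
- $a_3^2=\max\{\max_j\|\sum_i\mathbb E(H_{ij}^2\mid V_j)\|_\infty,\ \max_i\|\sum_j\mathbb E(H_{ij}^2\mid V_i)\|_\infty\}$;
- $a_4=\max\|H_{ij}\|_\infty$.

## 6 Proofs of main results

### 6.1 Proof of Theorems 4.1 and 4.2

Take $\lambda$ equal to the constant of Proposition 5.1. Under the null, $\inf_\theta T(\theta)\le\lambda r^2$ with probability at least $1-e^{-\ell}$.

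If $D(g)\ge C^*r$, Proposition 5.2 gives $\inf_\theta T(\theta)\ge((C^*)^2/2-C)r^2$ with the same probability. This exceeds $\lambda r^2$ when $C^*$ is large.

The same argument proves the upper bound in Theorem 4.6. ∎

### 6.2 Proof of Theorem 4.3

**A bump far from all index functions.** For $k<e\le d$, fix a nonzero smooth function $\psi_e:\mathbb R^e\to[0,1]$ supported in the open ball of radius $1/6$ about the centre of $[0,1]^e$. Regard it as a function of the first $e$ coordinates on $I$, with support $\Omega$.

Given $\theta$, there is a unit vector $v\in\mathbb R^e\times\{0\}$ with $\theta'v=0$. The sets $\Omega$ and $\Omega+v/3$ are disjoint subsets of $I$. For $w\in\mathcal R_\theta$ and almost every $x\in\Omega$,
$$\psi_e(x)=(\psi_e-w)(x)-(\psi_e-w)(x+v/3).$$
Squaring and integrating over $\Omega$ gives
$$D(\psi_e)\ge\|\psi_e\|/\sqrt2. \tag{6.1}$$

**Part 1.** We use Ingster's mixture over random signs [12]. Partition $I$ into cubes of side $t$, where $1/t$ is an integer. Let $\mathcal C$ be the family of cubes whose interior contains at most $2nt^d$ design points. It comprises at least half of the cubes.

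Let $\psi_Q$ be $\psi_d$ translated and dilated to $Q$. For signs $\omega_Q=\pm1$ and $A>0$, put
$$g_\omega=A\sum_{Q\in\mathcal C}\omega_Q\psi_Q .$$
Derivatives of $g_\omega$ of order $l\le m+1$ are bounded by $CAt^{-l}$. Hence $g_\omega\in\Sigma(\beta,L)$ if $A\le ct^\beta$. A function of $\theta'x$ remains one after translation and dilation, so (6.1) applies on each cube. Summing over $\mathcal C$ gives $D(g_\omega)\ge cA$ for every $\omega$.

Let $\bar{\mathbb P}$ be the average of the laws $\mathbb P_{g_\omega}$, and set
$$u_Q^2=\sigma^{-2}A^2\sum_j\psi_Q(X_j)^2\le2\sigma^{-2}nt^dA^2 .$$
Then
$$Z=\frac{d\bar{\mathbb P}}{d\mathbb P_0}=\prod_{Q:\,u_Q>0}e^{-u_Q^2/2}\cosh(u_Q\zeta_Q),$$
where the $\zeta_Q$ are independent standard normal variables under $\mathbb P_0$. Thus $\mathbb E_0Z^2=\prod_Q\cosh(u_Q^2)$. The bounds
$$\max(0,x^2/2-x^4/12)\le\log\cosh x\le\min(|x|,x^2/2)$$
give
$$\max\{\log\mathbb E_0Z^2,\ \mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\}\le\sum_Q\min(u_Q^2,u_Q^4)\le C\min(nA^2,\ n^2t^dA^4). \tag{6.2}$$

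Suppose that the left side of (6.2) is at most $\ell/8$ and that $\mathbb P_0(\phi=1)\le\alpha$. If $\alpha\le\gamma$, the Cauchy–Schwarz inequality gives
$$\bar{\mathbb P}(\phi=1)\le(\alpha\,\mathbb E_0Z^2)^{1/2}\le\alpha^{1/4}<3/4. \tag{6.3}$$
If $\gamma<\alpha$ and $\bar{\mathbb P}(\phi=0)\le\gamma$, the data processing inequality gives
$$\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\ge\tfrac34\ell-\log2\ge\ell/4,$$
a contradiction. In both cases the second-type error on $\Delta(\beta,cA)$ exceeds $\gamma$.

For small $c$, each of the following choices meets the Hölder constraint and makes the left side of (6.2) at most $\ell/8$.

- Take $t=1/\lceil1/h\rceil$ and $A=c\varphi$. Then $n^2t^dA^4\le c^4\ell$.
- Take $t=1$ and $A=c\sqrt{\ell/n}$. Then $nA^2=c^2\ell$.
- Take $t=1/\lceil(3n)^{1/d}\rceil$ and $A=ct^\beta$. Then $2nt^d<1$, so every $u_Q$ vanishes.

The choice with the largest $A$ proves part 1.

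**Part 2.** Let $\psi=\psi_{k+1}$, and let $\tilde\psi$ be its 1-periodic extension in the second variable. With $A=cN^{-s}$, define
$$g_0(x)=A\,\tilde\psi\big(x_1+x_2/N,\ Nx_1+x_2,\ x_3,\dots,x_{k+1}\big),$$
$$g_1(x)=A\,\psi\big(x_1+x_2/N,\ x_2,\ x_3,\dots,x_{k+1}\big).$$

The first two arguments in $g_0$ are proportional. So $g_0$ depends on only $k$ linear forms, and $g_0\in\mathcal R$. Its derivatives of order $l\le m+1$ are bounded by $CAN^l$. Hence $g_0\in\Delta_0(s)$ for small $c$.

The derivatives of $g_1$ up to order $m+1$ are bounded by $CA$, so $g_1\in\Sigma(\beta,L)$. Since $\|g_1-A\psi\|_\infty\le CA/N$, (6.1) gives $D(g_1)\ge A\|\psi\|/2$ for large $N$.

Finally, $Nx_1$ is an integer on the grid, so $g_0=g_1$ there. ∎

### 6.3 Proof of Theorem 4.4

Reject when
$$T^{\mathcal N}=\inf_{\theta\in\Theta}\max\big\{T(\theta),\ \operatorname{dist}(\Pi_\theta\hat g_1,\mathcal N)^2\big\}$$
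exceeds a large multiple of $r^2$. For every $g\in\Sigma(\beta,L)$,
$$\|\Pi_\theta\hat g_1-\Pi_\theta g\|\le Cr+\|\Pi_\theta\xi_1\|.$$
If $g\in\mathcal N\cap\mathcal R_\theta$, this gives $T^{\mathcal N}\le Cr^2$ on the event of Proposition 5.1.

On the event of Proposition 5.2, for all $\theta$,
$$\operatorname{dist}(g,\mathcal N)\le D_\theta(g)+Cr+\operatorname{dist}(\Pi_\theta\hat g_1,\mathcal N),\qquad D_\theta(g)^2\le2T(\theta)+Cr^2 .$$
Therefore $\operatorname{dist}(g,\mathcal N)^2\le C(T^{\mathcal N}+r^2)$. The test rejects on this event once the distance exceeds a large multiple of $r$. ∎

### 6.4 Proof of Theorem 4.5

Both parts follow the scheme of Spokoiny [15].

**Part 1.** Let $\mathcal B=\{\beta_0+i/\log n:i=0,1,\dots\}\cap[\beta_0,\beta_1]$ and $\ell'=\ell+\log|\mathcal B|$. For large $n$, $\ell'\le\min(n,C\ell^+)$. The test $\max_{\beta'\in\mathcal B}\phi_{\beta',\ell'}$ has first-type error at most $|\mathcal B|e^{-\ell'}=e^{-\ell}$.

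Given $\beta$, choose $\beta'\in\mathcal B$ with $0\le\beta-\beta'\le1/\log n$. Then $r(\beta',\ell')\le Cr(\beta,\ell^+)$. The proof of Proposition 5.2 uses the smoothness of $g$ only through (3.1), which remains true when $\beta$ is lowered to $\beta'$. So the conclusion of Theorem 4.2 for $\phi_{\beta',\ell'}$ holds for $g\in\Sigma(\beta,L)$.

**Part 2.** Put $y=\log\log n$. If $\ell\ge y$, Theorem 4.3 suffices. Assume $\ell<y$, so that $\ell^+\le2y$.

As $\beta$ ranges over $[\beta_0,\beta_1]$, $h(\beta,y)$ covers an interval whose endpoints have ratio at least $n^c$. For large $n$, this interval contains $J\ge\sqrt{\log n}$ powers of two $t_1>\dots>t_J$ with $t_{i+1}\le t_i/\log n$.

Write $t_i=h(\beta^{(i)},y)$ and $A_i=c\varphi(\beta^{(i)},y)$, so that $nA_i^2=c^2\sqrt y\,t_i^{-d/2}$. Let $Z_i$ be the likelihood ratio of Section 6.2 for $(t_i,A_i)$, and let $g^{(i)}$ be the corresponding random function. With independent signs in the two factors,
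$$\mathbb E_0Z_iZ_j=\mathbb E\exp\Big(\sigma^{-2}\sum_lg^{(i)}(X_l)g^{(j)}(X_l)\Big).$$
For $i\le j$, average first over the signs of $g^{(j)}$ and use $|g^{(i)}|\le A_i$. This gives
$$\mathbb E_0Z_iZ_j\le\big[\cosh(2\sigma^{-2}nt_j^dA_iA_j)\big]^{t_j^{-d}}\le\exp\big(Cc^4y\,(t_j/t_i)^{d/2}\big).$$
Hence, for small $c$ and large $n$,
$$\mathbb E_0\Big(\frac1J\sum_iZ_i\Big)^2\le\frac{(\log n)^{Cc^4}}J+\exp\Big(\frac{Cy}{\log n}\Big)\le2 .$$
The probability of rejection under the averaged mixture is at most $\sqrt{2\alpha}<3/4$. ∎

### 6.5 Proof of the lower bound in Theorem 4.6

Take the functions $g_\omega$ of Section 6.2 with $t=1/\lceil1/h\rceil$, $A=c\varphi\le1$, and $\mathcal C$ the family of all cubes. Let $Y_j=\pm1$ with conditional probabilities $(1\pm g(X_j))/2$. These laws satisfy $(\mathcal H_4)$.

For independent sign vectors $\omega$ and $\omega'$, the likelihood ratio of the mixture to the law with $g=0$ satisfies
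$$\mathbb E_0Z^2=\mathbb E\Big(1+\int g_\omega g_{\omega'}f_X\Big)^n\le\prod_Q\cosh\Big(nA^2\int\psi_Q^2f_X\Big)\le\exp(\Lambda^2n^2t^dA^4).$$
This is at most $e^{\ell/8}$ for small $c$, and (6.3) concludes the proof. ∎

## 7 Proofs of preliminary results

### 7.1 Proof of Proposition 3.1

**1.** Let $\mathcal L_i$ be Lagrange interpolation in the $i$-th variable at $m+1$ equispaced points of the $i$-th side of $W$. Its norm on continuous functions is at most $C$. Taylor's formula in that variable gives $\sup_W|g-\mathcal L_ig|\le Ct^\beta$. Take $p=\mathcal L_1\cdots\mathcal L_dg$ and use
$$g-p=\sum_{i=1}^d\mathcal L_1\cdots\mathcal L_{i-1}(g-\mathcal L_ig).$$

**2.** Let $W$ be one of the boxes, let $p\in\mathcal Q$, and let $|p|$ attain its maximum on $W$ at $x_0$. Markov's inequality for polynomials gives $|\partial_lp|\le2m^2|p(x_0)|/(R\delta)$ on $W$.

By the choice of $R$, $|p|\ge|p(x_0)|/2$ on a $\delta$-cube of $W$ containing $x_0$ and on a neighbour of that cube in $W$ along the first axis. These two cubes have opposite parities. So, for $i=1,2$,
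$$\sum_{j\in J_i,\,X_j\in W}p(X_j)^2\ge\frac{n\delta^d}{4\Lambda}\sup_Wp^2 .$$
The least squares fit is therefore unique and reproduces $\mathcal Q$. Since it is an orthogonal projection of the data,
$$\sup_W|\mathcal I_iv|^2\le\frac{4\Lambda}{n\delta^d}\sum_{X_j\in W}v_j^2 .$$
The box has volume at most $C\delta^d$ and contains at most $Cn\delta^d$ points. This gives the two norm bounds. Applying the last display to $g-p$, with $p$ from (3.1), gives the approximation bound.

**3.** For $p\in\mathcal P$, the map $l\mapsto p(x+lh(z-x))$ is a polynomial of degree at most $dm$. Its difference of order $dm+1$ vanishes, so $S_hp=p$.

If $u(x)=f(\theta'x)$, then $U_tu(x)=F(\theta'x)$ with
$$F(v)=\int K(z)f\big((1-t)v+t\theta'z\big)\,dz. \tag{7.1}$$
Thus $S_h$ preserves $\mathcal R_\theta$.

The kernel of $U_t$ is $t^{-d}K((z-(1-t)x)/t)$, which gives (3.2). The norm bounds follow from (3.2), by Schur's test in the case of $L^2$.

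Finally, $S_hg(x)$ depends only on the values of $g$ on a box of side at most $Ch$ containing $x$. With $p$ from (3.1) on this box,
$$|S_hg(x)-g(x)|=|S_h(g-p)(x)-(g-p)(x)|\le Ch^\beta .$$

**4.** The first bound follows directly from (3.2). For the second, let $F_v=\{x\in I:\theta'x=v\}$, with $(d-k)$-dimensional volume $|F_v|$. Then
$$\|\Pi_\theta S_h\|_{\rm HS}^2=\int_{\{v:|F_v|>0\}}\frac1{|F_v|}\int_I\Big(\int_{F_v}S_h(x,z)\,dx\Big)^2dz\,dv .$$
By (3.2), $\int_{F_v}|S_h(x,z)|\,dx$ is at most $Ch^{-d}h^{d-k}=Ch^{-k}$, and its integral over $z$ is at most $C|F_v|$. The integrand in $v$ is therefore at most $Ch^{-k}$, even for very small fibres. Since $|v|\le\sqrt d$, the bound follows. ∎

### 7.2 Proof of Lemma 5.1

**1.** Let $\eta=|\theta-\vartheta|\in(0,2]$ and $t=\sqrt\eta/4$. Suppose $\|u\|_{\rm Lip}\le1$. Write $\Pi_\theta u=f(\theta'\cdot)$ with $|f|\le1$ on $\mathbb R^k$, and define $F$ by (7.1).

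Shifting $v$ by a vector $e$ in (7.1) amounts to translating $K$ by $(1-t)\theta e/t$. So $F$ is Lipschitz with constant $C/t$. We also have $\|u-U_tu\|\le Ct$. By Minkowski's inequality, the norm of $U_t$ on $L^2$ is at most $(1-t)^{-d/2}\le1+Ct$. Hence
$$D_\vartheta(u)\le\|u-F(\vartheta'\cdot)\|\le\|u-U_tu\|+\|U_t\Pi_\theta^\perp u\|+C\eta/t\le D_\theta(u)+C\sqrt\eta .$$
Exchange $\theta$ and $\vartheta$, and use $D_\theta(u),D_\vartheta(u)\le1$. This gives
$$|\langle(\Pi_\theta-\Pi_\vartheta)u,u\rangle|=|D_\vartheta(u)^2-D_\theta(u)^2|\le C\sqrt\eta .$$
Polarization and homogeneity complete the proof.

**2.** Let $\mathbb B$ be the ball inscribed in $I$. Consider two seminorms on $\mathcal P$: the $L^2(\mathbb B)$ distance to all functions of $\theta'x$, and the $L^2(\mathbb B)$ distance to $\mathcal P\cap\mathcal R_\theta$.

Both vanish exactly on $\mathcal P\cap\mathcal R_\theta$. Indeed, a polynomial that is constant on almost every fibre in $\mathbb B$ has zero derivatives along the fibres. Since $\mathcal P$ is finite-dimensional, the two seminorms are equivalent. Rotation about the centre of $\mathbb B$ shows that the constants do not depend on $\theta$.

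The first seminorm is at most $D_\theta(p)$. The norms $\|\cdot\|_{L^2(\mathbb B)}$ and $\|\cdot\|_{\rm Lip}$ are equivalent on $\mathcal P$. The claim follows. ∎

### 7.3 Proof of Proposition 5.3

We have $\bar\ell\le C\ell\log n$ and $k\le d-1$. By Proposition 3.1 and (5.1),
$$\frac{\|S_h\|_{\rm HS}\sqrt{\ell+\log2}}n\le C\varphi^2,\qquad\frac{\|\Pi_\theta S_h\|_{\rm HS}\sqrt{\bar\ell}}n\le C\varphi^2. \tag{7.2}$$

**Fixed case.** Here $\xi_i=S_h\mathcal I_i\varepsilon$. By (5.1), $\bar\ell^{2\nu}/n\le Cr^2$.

For (a), apply Inequality A with $y=\bar\ell$ to $G=vv'$, where $v=\mathcal I_i^*S_h^*w$. Since $|v|^2\le C\|w\|^2/n$, we get $\langle w,\xi_i\rangle^2\le C\|w\|^2\bar\ell^{2\nu}/n$.

For (b) and (e), take $G=\mathcal I_1^*S_h^*PS_h\mathcal I_2$ with $P=\Pi_\theta$ and $P=\mathrm{Id}$ respectively. The quadratic form has mean zero because $J_1\cap J_2=\emptyset$. Also
$$\|G\|_{\rm op}\le C/n,\qquad\|G\|_{\rm HS}\le C\|PS_h\|_{\rm HS}/n .$$
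Use $y=\bar\ell$ for (b) and $y=\ell+\log2$ for (e), and then (7.2).

For (d), take $G=\mathcal I_1^*S_h^*\Pi_\theta S_h\mathcal I_1$. The same norm bounds hold. The mean is at most $C\operatorname{tr}G\le Ch^{-k}/n$, which is at most $C\varphi^2$ when $2k\le d$.

For (c), apply Inequality A to each $\varepsilon_j^2$ with $y=\bar\ell+\log n\le Cn$. With probability at least $1-e^{-\bar\ell}$,
$$\|\xi_i\|_{\rm Lip}\le Ch^{-1}\max_j|\varepsilon_j|\le Cn^{1+\nu}\le B .$$

**Random case.** Write $\xi_i=\sum_{j\in J_i}V_j$, where the $V_j$ are the centred terms of (4.1), including the factor $1/|J_i|$. By (3.2), (5.1) and $(\mathcal H_4)$,
$$\|V_j\|\le z_0:=Cb\varphi^2,\qquad\sum_{j\in J_i}\mathbb E\langle w,V_j\rangle^2\le\frac Cn\|S_h^*w\|^2\le\frac Cn\|w\|^2. \tag{7.3}$$
The definition of $\kappa$ and (5.1) give $n\varphi^2\ge n^\kappa$ and $b\varphi=\varphi^{(q-2)/(q-1)}\le n^{-\kappa}$. Since $\bar\ell\le Cn^\kappa$,
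$$\sqrt{\bar\ell/n}+z_0\bar\ell\le C\varphi. \tag{7.4}$$
Bernstein's inequality, (7.3) and (7.4) give (a).

For (b) and (e), apply Inequality B to $H_{ij}=\langle PV_i,V_j\rangle$, with $P$ as above. By (7.3), $a_4\le z_0^2$ and $a_3\le Cz_0/\sqrt n$.

If $\sum_{J_1}\mathbb Ef_i^2\le1$, duality and the Cauchy–Schwarz inequality give $\|\sum_{J_1}\mathbb E(f_iV_i)\|\le C/\sqrt n$. The same holds for $J_2$. Thus $a_2\le C/n$.

Conditioning on $\xi_1$, and then summing (7.3) over an orthonormal basis of the range of $P$, we get
$$a_1^2=\mathbb E\langle P\xi_1,\xi_2\rangle^2\le\frac Cn\,\mathbb E\|P\xi_1\|^2\le\frac C{n^2}\|PS_h\|_{\rm HS}^2 .$$
So, with probability at least $1-e^{-y}$,
$$|\langle P\xi_1,\xi_2\rangle|\le\frac{C\|PS_h\|_{\rm HS}\sqrt y}n+C\big(\sqrt{y/n}+z_0y\big)^2 .$$
With the same values of $y$ as in the fixed case, (7.2) and (7.4) give (b) and (e).

Finally, (c) always holds, since $\|\xi_i\|_{\rm Lip}\le Cbh^{-d-1}\le Cn^{7/2}\le B$. ∎

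### 7.4 Proof of Proposition 5.1

In the fixed case $\mu_i=S_h\mathcal I_ig$. Proposition 3.1, applied with $s$ in place of $\beta$, gives $\|\mu_i-S_hg\|_\infty\le C\delta^s$.

In the random case $\mu_i=S_h\tilde g$, where $\tilde g(x)=\mathbb E(Y_11_{\{|Y_1|\le b\}}\mid X_1=x)$. For every law satisfying $(\mathcal H_4)$,
$$\|g\|_\infty\le M,\qquad\|\tilde g\|_\infty\le M,\qquad\|\tilde g-g\|_\infty\le M^qb^{1-q}=M^q\varphi. \tag{7.5}$$

In both cases $\|\mu_i-S_hg\|\le Cr$. Since $S_hg\in\mathcal R_\theta$, it follows that $\|\Pi_\theta^\perp\mu_i\|\le Cr$. Now expand
$$T(\theta)=\langle\Pi_\theta^\perp\mu_1,\Pi_\theta^\perp\mu_2\rangle+\langle\Pi_\theta^\perp\mu_1,\xi_2\rangle+\langle\Pi_\theta^\perp\mu_2,\xi_1\rangle+\langle\xi_1,\xi_2\rangle-\langle\Pi_\theta\xi_1,\xi_2\rangle. \tag{7.6}$$
Apply Proposition 5.3 with $c_1=1$, using (a) twice, (b), (e), and (d) when relevant. Every term in (7.6) is then at most $Cr^2$ in absolute value. The failure probability is at most $e^{-\ell}(4/n+1/2)\le e^{-\ell}$. ∎

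### 7.5 Proof of Proposition 5.2

**Bias.** There is $p\in\mathcal P$ such that
$$\|\mu_i-g\|_\infty\le Cr,\qquad\|g-p\|_\infty\le C,\qquad\|\mu_i-p\|_{\rm Lip}\le C/h\le B. \tag{7.7}$$
In the fixed case, take $p$ from (3.1) with $W=I$, note that $\mu_i-p=S_h\mathcal I_i(g-p)$, and use Proposition 3.1. In the random case, take $p=0$ and use Proposition 3.1 and (7.5).

**A finite net.** Let $E=\mathcal P+\operatorname{span}(\mu_1,\mu_2)$. This is a deterministic space of dimension at most $C$. Choose a net of $\Theta$ with mesh $(nB)^{-4}$ and at most $n^C$ points.

Apply Proposition 5.3 as follows. Use (c) and (e). At each net point $\vartheta$, use (b), use (d) when relevant, and use (a) for an orthonormal basis of $\Pi_\vartheta^\perp E$. For a large constant $c_1$, all these bounds hold together with probability at least $1-e^{-\ell}$. We work on this event. In particular,
$$|\langle\Pi_\vartheta^\perp u,\xi_j\rangle|\le CrD_\vartheta(u) \tag{7.8}$$
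for all $u\in E$, all net points $\vartheta$, and $j=1,2$.

**An arbitrary index.** Fix $\theta\in\Theta$, a nearest net point $\vartheta$, and write $D_\theta=D_\theta(g)$. Take $p_\theta$ from Lemma 5.1 and put $u_i=\mu_i-p_\theta\in E$. Then $\Pi_\theta^\perp u_i=\Pi_\theta^\perp\mu_i$. By (7.7), $D_\theta(p)\le D_\theta+C$, and therefore
$$D_\theta(u_i)\le D_\theta+Cr,\qquad\|u_i\|_{\rm Lip}\le C(B+D_\theta).$$
Part 1 of Lemma 5.1 and $r\ge n^{-1/2}$ give
$$D_\vartheta(u_i)\le D_\theta(u_i)+\frac{C(B+D_\theta)}{nB}\le C(D_\theta+r).$$
The same lemma, together with (7.8), (b) and (c), gives
$$|\langle\Pi_\theta^\perp\mu_i,\xi_j\rangle|\le|\langle\Pi_\vartheta^\perp u_i,\xi_j\rangle|+\frac{C(B+D_\theta)B}{(nB)^2}\le Cr(D_\theta+r),$$
$$|\langle\Pi_\theta\xi_1,\xi_2\rangle|\le|\langle\Pi_\vartheta\xi_1,\xi_2\rangle|+Cn^{-2}\le Cr^2 .$$
By (7.7), the first term of (7.6) is at least $D_\theta^2-Cr(D_\theta+r)$. Adding the bounds, with (e) for the fourth term,
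$$T(\theta)\ge D_\theta^2-Cr(D_\theta+r)\ge\tfrac12D_\theta^2-Cr^2 .$$
When (d) applies, Lemma 5.1 also gives $\|\Pi_\theta\xi_1\|^2\le\|\Pi_\vartheta\xi_1\|^2+Cn^{-2}\le Cr^2$. ∎

## 8 Conclusion

For Gaussian regression on a regular grid, we have found the order of the minimax separation radius for the $k$-index hypothesis. The result holds for all $d>k\ge1$, all Hölder exponents under both hypotheses, and all error probabilities between $e^{-n}$ and $1/4$. It includes the cases left open in [17]. On the grid, roughness of the link costs only the aliasing term $n^{-s/d}$. Under the random design of Theorem 4.6, it does not affect the rate.

Several questions are not settled here. We do not obtain the exact separation constant. The lower bound $n^{-s/d}$ for $s<\beta$ is proved only for the regular grid. The term $\ell^\nu/\sqrt n$ is shown to be optimal only for Gaussian errors. Theorem 4.6 requires a known design density and $\ell\le n^\kappa$.
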